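# Randomized Smoothing SVRG for Nonsmooth Convex Optimization: A Counterexample and a Short Proof of a Corrected Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we examine the main theorem of Huang (2018), which asserts that randomized smoothing SVRG has expected error at most $2^{-s}D$ after $s$ epochs on nonsmooth convex finite sums. **The theorem is false, so it cannot be proved as stated.** The algorithm fails to converge to the minimum even for $f(x)=|x|$, and no first-order algorithm attains the asserted gradient complexity. We give a short, self-contained proof of a corrected theorem. Longer epochs restore the rate $2^{-s}$ with the original step sizes and smoothing radii, and without any assumption on the gradient noise. The original constant $D$ is recovered under an explicit extra condition, or without that condition after two changes to the sampling.

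## 1 Introduction

In this paper, we study randomized smoothing SVRG (RS-SVRG), proposed in (Huang, 2018) for the problem

$$
\min_{x\in\mathbb R^d}\ \{P(x):=F(x)+R(x)\},\qquad F(x)=\frac1N\sum_{i=1}^N f_i(x). \tag{1}
$$

The components $f_i$ and the regularizer $R$ are convex and possibly nonsmooth. Starting from $x^\phi$, the method runs in epochs. Epoch $s$ takes $M_s$ proximal steps of size $\gamma_s$, uses $m$ random perturbations of scale $a_s$, and returns a point $\tilde x_s$.

In (Huang, 2018, Theorem 2.6), the parameters are $M_s=2^sM$, $a_s=a_08^{-s}$ and $\gamma_s=a_s/(25L)$. The asserted conclusion is

$$
\mathbb E P(\tilde x_s)-P(x_*)\le 2^{-s}D, \tag{2}
$$

$$
D=2\big(P(x^\phi)-P(x_*)\big)+\frac{25L_1\|x^\phi-x_*\|^2}{a_0M}+3L_0a_0+\frac{a_0MB}{24L_1},
$$

with gradient complexity

$$
O\big(Nm\log(D/\epsilon)+MD/\epsilon\big). \tag{3}
$$

The constants $L_0,L_1,B$ are defined below. The obstruction is that these step sizes have a finite sum:

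$$
\sum_{s\ge1}\gamma_sM_s=\frac{a_0M}{25L}\sum_{s\ge1}4^{-s}=\frac{a_0M}{75L}. \tag{4}
$$

For $P(x)=|x|$ and $x^\phi=a_0=M=L=1$, every iterate is therefore at least $74/75$. This contradicts (2). We go on to determine what can be proved in its place.

RS-SVRG builds on several earlier methods. In (Johnson and Zhang, 2013) and (Xiao and Zhang, 2014), SVRG and its proximal form are developed for smooth components. In (Allen-Zhu and Yuan, 2016), doubling epochs give the rate $2^{-s}$ without strong convexity, but with a *constant* step size. The smoothing scheme and its assumptions come from (Duchi, Bartlett and Wainwright, 2012).

The closest valid result we know is (Rodomanov, Jiang and Stich, 2024, Theorem 6.2). It treats SVRG with doubling epochs and adaptive steps on a bounded domain, and it covers nonsmooth components. Measuring nonsmoothness by the variation of subgradients is familiar from (Nesterov, 2015) and (Diakonikolas and Guzmán, 2024). Our one-step estimate is the standard one for stochastic proximal methods; see, for example, (Lan, 2012). We do not claim the resulting $\epsilon^{-2}$ complexity as a new rate.

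We also borrow two ideas about lower bounds. The trade-off between the accuracy and the smoothness of an approximation is treated in (Beck, 2017, Chapter 10) for $|x|$, and in (Samakhoana and Grimmer, 2025) for sublinear functions. Our Lemma 2.3 is a finite-sum form of it. The $\epsilon^{-2}$ oracle lower bound is due to (Nemirovsky and Yudin, 1983), and we adapt the short proof in (Garg, Kothari, Netrapalli and Sherif, 2020).

All statements about RS-SVRG refer to the 2018 arXiv text. We have not seen the supplement to which it defers its proofs, or the full text of the later article (Huang and Zhang, 2021). We know of no earlier counterexample.

### 1.1 Notations and Assumptions

All norms are Euclidean. We write $\mathcal X=\operatorname{dom}R$, fix a minimizer $x_*$ and a starting point $x^\phi\in\mathcal X$, and put $r=\|x^\phi-x_*\|$. In (Huang, 2018), smoothing takes place in the affine hull of $\mathcal X$. Restricting to that hull, we may suppose that $\mathcal X$ has nonempty interior.

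**Assumption 1.1.** (i) $R$ is convex and lower semicontinuous, and $\mathcal X$ is closed. (ii) $F$ is $L_0$-Lipschitz on $\mathcal X$.

### 1.2 Our contributions

1. We disprove (2) for every choice of $a_0,M,m,L$ (Theorem 2.7). We also show that no first-order algorithm achieves (3) (Theorem 2.8).
2. We prove the rate $2^{-s}$ with $M_s=16^sM$ and no other change (Theorem 2.6). The base $16$ is the smallest possible for these step sizes. With two changes to the sampling, the bound is always at most $2^{-s}D/2$ (Corollary 2.9).
3. The proof is a single telescoping sum. The smoothing assumption alone bounds the variance of the SVRG estimator by a constant. So we need no co-coercivity inequality, no variance bound involving objective gaps, no recursion between snapshots, and no noise assumption.

Section 2 states the results, Section 3 applies them to ranking, and Section 4 concludes. Complete proofs follow in the supplemental material.

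## 2 Main Results

We first recall the method, and then give the corrected theorem and the results that limit any correction.

### 2.1 Description of the Algorithm

Let $Z$ have density $\mu$. For $a>0$, write $f_{i,a}(x)=\mathbb E f_i(x+aZ)$ and $F_a(x)=\mathbb E F(x+aZ)$. Fix measurable selections $g_i(x)\in\partial f_i(x)$.

> **Algorithm 1** (RS-SVRG of Huang (2018), with general epoch lengths)
>
> Start with $x_0=\tilde x_0=x^\phi$. For $s=1,2,\dots$:
>
> (a) Draw independent $Z_1,\dots,Z_m\sim\mu$. Throughout this epoch, let $\tilde g_i(x)=\frac1m\sum_{j}g_i(x+a_sZ_j)$.
>
> (b) Compute $\tilde g=\frac1N\sum_i\tilde g_i(\tilde x_{s-1})$.
>
> (c) For $t=1,\dots,M_s$, draw $I_t$ uniformly from $\{1,\dots,N\}$, independently of the past, and set
> $$v_t=\tilde g_{I_t}(x_{t-1})-\tilde g_{I_t}(\tilde x_{s-1})+\tilde g,$$
> $$x_t=\arg\min_x\Big\{\gamma_s\langle v_t,x\rangle+\gamma_sR(x)+\tfrac12\|x-x_{t-1}\|^2\Big\}.$$
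>
> (d) Output $\tilde x_s=\frac1{M_s}\sum_{t=1}^{M_s}x_t$, and begin the next epoch at $x_0:=x_{M_s}$.

The perturbations are reused during an epoch, so $x_{t-1}$ depends on them. Thus $v_t$ need not be a conditionally unbiased estimate of $\nabla F_{a_s}(x_{t-1})$. Lemma 2.5 handles this dependence.

### 2.2 Convergence Rates

The remaining hypotheses of (Huang, 2018) are as follows. We write $\ell_i$ for the component constants, to distinguish them from $L_1$.

**Assumption 2.1.** $\mathbb EZ=0$, and there are $\ell_1,\dots,\ell_N>0$ such that, for every $a>0$, we have $F_a\le F+L_0a$ and $f_{i,a}$ has an $(\ell_i/a)$-Lipschitz gradient. The constant $L_1$ satisfies $L_1\ge\frac1N\sum_i\ell_i$.

The original assumption names no range for $x$, and we read it as holding on the whole space. Jensen's inequality gives $f_i\le f_{i,a}$, so each $f_i$ is finite. Our counterexamples satisfy this global reading, and hence any local one.

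**Assumption 2.2.** Conditionally on the past, the error $e_t=v_t-\nabla f_{I_t,a_s}(x_{t-1})$ satisfies $\mathbb E\|e_t\|^2\le B$ and $\mathbb E\exp(\|e_t\|^2/\sigma^2)\le\exp(1)$.

Our positive results do not use Assumption 2.2. The step-size constant $L$ is left undefined in (Huang, 2018). We take $L=L_1$ in the positive results and allow any $L>0$ in the counterexample.

Let $\ell_{\max}=\max_i\ell_i$, and let $\Delta_i$ be the diameter of the set $\bigcup_x\partial f_i(x)$. Put $\kappa=1$ if $\mu$ is symmetric, and $\kappa=\mathbb E\|Z\|$ otherwise. The next three statements hold under Assumptions 1.1 and 2.1.

**Lemma 2.3** (Bounding the variation). $\displaystyle\frac1N\sum_{i=1}^N\frac{\Delta_i^2}{\ell_i}\le 8L_0$.

**Corollary 2.4** (Bounding the variance). The subgradient $p_t=\frac1N\sum_ig_i(x_t)\in\partial F(x_t)$ satisfies $\mathbb E\|v_t-p_t\|^2\le32L_0\ell_{\max}$.

**Lemma 2.5** (Bounding the bias). In epoch $s$, the quantity

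$$
b_t=F(x_{t-1})-F(x_*)-\langle v_t,x_{t-1}-x_*\rangle
$$

satisfies $\mathbb Eb_t\le(1+\kappa)L_0a_s$.

**Theorem 2.6** (Corrected convergence rate). Under Assumptions 1.1 and 2.1, let $\gamma_s=a_s/(25L_1)$, and put

$$
\theta=1+\kappa+\frac{16\,\ell_{\max}}{25L_1},\qquad A=\frac{25L_1r^2}{2a_0M}.
$$

For arbitrary radii $a_s>0$ and epoch lengths $M_s$, Algorithm 1 satisfies

$$
\mathbb EP(\tilde x_s)-P(x_*)\le\frac1{a_sM_s}\Big(\frac{25}{2}L_1r^2+\theta L_0\sum_{k=1}^sa_k^2M_k\Big). \tag{5}
$$

In particular, for $a_s=a_08^{-s}$ and $M_s=16^sM$,

$$
\mathbb EP(\tilde x_s)-P(x_*)\le2^{-s}\Big(A+\frac\theta3L_0a_0\Big). \tag{6}
$$

If $\theta\le9$, this implies (2) with the original constant $D$.

The condition $\theta\le9$ holds whenever $\mu$ is symmetric and $\ell_{\max}\le10L_1$. All three smoothing distributions considered in (Huang, 2018) are symmetric.

The next theorem shows that these step sizes require the longer epochs.

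**Theorem 2.7** (Counterexample). Let $d=N=1$, $R=0$ and $f_1(x)=c|x|$ with $0<c\le1$. Let $\mu$ be uniform on $[-1,1]$ or standard normal. Then Assumptions 1.1, 2.1 and 2.2 hold with $L_0=L_1=\ell_1=1$, $B=4$ and $\sigma=2$. Take $a_s=a_08^{-s}$ and $\gamma_s=a_s/(25L)$, with any $a_0,L>0$ and any positive integers $M,m$.

(i) If $M_s=2^sM$, $c=1$ and $x^\phi=1+a_0M/(75L)$, then $P(\tilde x_s)-P(x_*)\ge1$ for every $s$ and every outcome of the sampling.

(ii) Suppose a fixed schedule $M_s=O(q^s)$ satisfies (2) for $x^\phi=1$, all $c\in(0,1]$ and all $s$. Then $q\ge16$.

Part (i) refutes Theorem 2.6 of (Huang, 2018). It also refutes the high-probability Theorem 2.7 and Corollaries 2.8–2.10 of that paper. The complexity (3) cannot be rescued by changing the algorithm either.

**Theorem 2.8** (Lower bound). For every integer $T\ge1$ there is a family of instances in dimension $d=4T$, with $N=1$ and a common $R$, $\mu$ and $x^\phi$, having the following properties.

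(i) Assumptions 1.1, 2.1 and 2.2 hold, and $D\le26+3\sqrt{2\ln d}$ when $a_0=M=1$.

(ii) For a suitable subgradient selection, every randomized algorithm making at most $T$ value-and-subgradient queries has expected error at least $1/(16\sqrt T)$ on some instance.

For $m=1$ and $\epsilon=1/(17\sqrt T)$, the bound (3) promises $O(\sqrt{T\log T})$ queries on this family. In fact more than $T$ are needed.

### 2.3 Remarks

The condition $\theta\le9$ can be removed by using fresh perturbations together with the importance sampling of (Xiao and Zhang, 2014).

**Corollary 2.9.** Under Assumptions 1.1 and 2.1, with $\gamma_s=a_s/(25L_1)$, modify step (c) in two ways:

- Draw $I_t=i$ with probability $\pi_i=\ell_i/\sum_k\ell_k$, and divide the difference $\tilde g_{I_t}(x_{t-1})-\tilde g_{I_t}(\tilde x_{s-1})$ by $N\pi_{I_t}$.
- Compute $\tilde g_{I_t}(x_{t-1})$ from $m$ new independent perturbations.

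Then (5) and (6) hold with $\theta=41/25$. In particular, the right side of (6) is at most $2^{-s}D/2$.

Alternatively, one can keep the original doubling epochs and shrink the radii more slowly. The rate per epoch is then worse, but far fewer subgradients are needed.

**Corollary 2.10.** In the setting of Theorem 2.6, let $M_s=2^sM$.

(i) If $a_s=a_02^{-s/2}$, then $\mathbb EP(\tilde x_s)-P(x_*)\le2^{-s/2}(A+s\theta L_0a_0)$.

(ii) If $S$ is fixed and $a_s=a_02^{-S/2}$ for all $s\le S$, then $\mathbb EP(\tilde x_S)-P(x_*)\le2^{-S/2}D_2$, where $D_2=A+2\theta L_0a_0$. For $\epsilon\le D_2/2$, the gradient complexity is

$$
O\big(Nm\log(D_2/\epsilon)+mM(D_2/\epsilon)^2\big).
$$

On the family in Theorem 2.8 we have $D_2=O(\sqrt{\log d})$, so the exponent $2$ cannot be lowered. By Markov's inequality, each of our upper bounds on the expected error, divided by $\delta$, bounds the error with probability at least $1-\delta$.

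## 3 Applications

The ranking problem in (Huang, 2018) has

$$
f_i(w)=\max\{1-\langle u_i,w\rangle,0\},\qquad R(w)=\lambda_1\|w\|^2+\lambda_2\|w\|_1,
$$

where $u_i$ is the difference of the two instances in training pair $i$. Let $G=\max_i\|u_i\|$, and let $\mu$ be standard normal. Then $f_{i,a}\le f_i+a\,\mathbb E|\langle u_i,Z\rangle|\le f_i+aG$. By (8) below, we may take $L_0=L_1=\ell_i=G$, so $\theta=66/25$. With $M=1$ and $a_0\ge r$, Corollary 2.10(ii) bounds the expected error by $18Ga_02^{-S/2}$ in every dimension.

The original schedule can stall on this problem. Take $N=d=u_1=L=1$ and $x^\phi=0$, with that paper's experimental values $a_0=1$, $M=2$ and $\lambda_1=\lambda_2=0.01$. Here $|v_t|\le1$, and the proximal map does not increase absolute values. By (4), all iterates lie in $[-2/75,2/75]$. Hence $P(\tilde x_s)\ge73/75$ for every $s$, whereas $P(1)=0.02$.

## 4 Conclusion

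In this paper, we have shown that the convergence bound asserted for RS-SVRG fails because its step sizes are summable, and that its asserted gradient complexity contradicts an oracle lower bound. The single inequality (5) replaces both claims. It gives the rate $2^{-s}$ with epochs of length $16^sM$, and the optimal exponent $\epsilon^{-2}$ with doubling epochs.

## Supplemental Material

### A Proof of the corrected rate

**Proof of Lemma 2.3.** For each $i$, choose two subgradients $y_i,y_i'$ of $f_i$, at any two points. There is a constant $C$, independent of $a$, such that for all $i$ and $u$,

$$
f_i(u)\ge\langle y_i,u\rangle-C,\qquad f_i(-u)\ge-\langle y_i',u\rangle-C.
$$

Add these, and use $f_i\le f_{i,a}$ and the smoothness of $f_{i,a}$:

$$
\langle y_i-y_i',u\rangle-2C\le f_{i,a}(u)+f_{i,a}(-u)\le2f_{i,a}(0)+\frac{\ell_i}{a}\|u\|^2.
$$

Take $u=a(y_i-y_i')/(2\ell_i)$ and average over $i$:

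$$
\frac a{4N}\sum_i\frac{\|y_i-y_i'\|^2}{\ell_i}\le2F_a(0)+2C\le2L_0a+2F(0)+2C.
$$

Divide by $a$, let $a\to\infty$, and take the supremum over the chosen subgradients. ∎

In particular, every $f_i$ is globally Lipschitz. Each iterate is therefore a bounded random vector, and the expectations below exist.

**Proof of Corollary 2.4.** Any two averages of subgradients of $f_i$ are at distance at most $\Delta_i$. Thus $\|v_t-\tilde g\|\le\Delta_{I_t}$ and $\|\tilde g-p_t\|\le\frac1N\sum_i\Delta_i$. With $W=\Delta_{I_t}$, this gives

$$
\mathbb E\|v_t-p_t\|^2\le\mathbb E(W+\mathbb EW)^2\le4\,\mathbb EW^2.
$$

By Lemma 2.3, $\mathbb EW^2\le8L_0\ell_{\max}$. ∎

**Proof of Lemma 2.5.** Condition on everything drawn before $I_t$, including $Z_1,\dots,Z_m$. The conditional mean of $v_t$ is $\frac1{Nm}\sum_{i,j}g_i(x_{t-1}+a_sZ_j)$. The subgradient inequality gives

$$
\mathbb E\langle v_t,x_{t-1}-x_*\rangle\ge\frac1m\sum_j\mathbb E\big[F(x_{t-1}+a_sZ_j)-F(x_*+a_sZ_j)\big].
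$$

Since $F_{a_s}(x_*)\le F(x_*)+L_0a_s$, it follows that

$$
\mathbb Eb_t\le L_0a_s+\frac1m\sum_j\mathbb E\big[F(x_{t-1})-F(x_{t-1}+a_sZ_j)\big]. \tag{7}
$$

Let $K$ be the set of all subgradients of $F$ of norm at most $L_0$, and let $h(z)=\sup_{p\in K}\langle p,z\rangle$. Every $x\in\mathcal X$ has a subgradient in $K$. At interior points this follows from Assumption 1.1(ii), and at boundary points it follows by taking limits. Hence each bracket in (7) is at most $a_sh(-Z_j)$, however $x_{t-1}$ depends on $Z_j$.

It remains to show that $\mathbb Eh(-Z)\le\kappa L_0$. For nonsymmetric $\mu$, use $|h(z)|\le L_0\|z\|$. For symmetric $\mu$, note that each $p\in K$ is the slope of an affine minorant of $F$. Therefore

$$
h(z)\le\lim_{a\to\infty}\frac{F(az)-F(0)}a.
$$

The quotient is nondecreasing in $a$, and at $z=Z$ its mean is at most $L_0$. Monotone convergence gives $\mathbb Eh(-Z)=\mathbb Eh(Z)\le L_0$. ∎

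**Proof of Theorem 2.6.** Consider a step in epoch $k$. Write $\gamma=\gamma_k$, $r_t=\|x_t-x_*\|$ and $\delta_t=x_t-x_{t-1}$. The function minimized in step (c) is $1$-strongly convex, so

$$
\gamma\big[\langle v_t,x_t-x_*\rangle+R(x_t)-R(x_*)\big]\le\tfrac12\big(r_{t-1}^2-r_t^2-\|\delta_t\|^2\big).
$$

Combine this with the two inequalities

$$
F(x_t)\le F(x_{t-1})+\langle p_t,\delta_t\rangle,\qquad
\gamma\langle p_t-v_t,\delta_t\rangle-\tfrac12\|\delta_t\|^2\le\tfrac{\gamma^2}2\|p_t-v_t\|^2.
$$

The result is

$$
\gamma\big[P(x_t)-P(x_*)\big]\le\tfrac12(r_{t-1}^2-r_t^2)+\tfrac{\gamma^2}2\|p_t-v_t\|^2+\gamma b_t.
$$

By Corollary 2.4 and Lemma 2.5, the last two terms have total expectation at most

$$
16\gamma^2L_0\ell_{\max}+\gamma(1+\kappa)L_0a_k=\gamma\,\theta L_0a_k.
$$

Now sum over all steps of epochs $1,\dots,s$. The distances telescope, because each epoch starts where the previous one ended. On the left, discard the nonnegative terms from epochs before $s$, and apply convexity to epoch $s$:

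$$
\gamma_sM_s\big[\mathbb EP(\tilde x_s)-P(x_*)\big]\le\tfrac12r^2+\theta L_0\sum_{k=1}^s\gamma_ka_kM_k.
$$

Substituting $\gamma_k=a_k/(25L_1)$ gives (5).

For the stated schedule, $a_sM_s=2^sa_0M$ and $\sum_ka_k^2M_k\le a_0^2M\sum_{k\ge1}4^{-k}=a_0^2M/3$. This gives (6). The last assertion follows from $D\ge2A+3L_0a_0$. ∎

### B Proofs of the negative results

**Proof of Theorem 2.7.** Both densities are bounded by $1/2$ and have $\mathbb E|Z|\le1$. Hence $F_a\le F+a$, and the derivative

$$
F_a'(x)=c\big(1-2\,\mathbb P(Z<-x/a)\big)
$$

is $(1/a)$-Lipschitz. Since $N=1$, the snapshot terms in $v_t$ cancel. Thus $|v_t|\le c$ and $|e_t|\le2$ for every outcome. This verifies the assumptions.

Put $\Gamma_s=\sum_{k\le s}\gamma_kM_k$. Each update in epoch $k$ is $x_t=x_{t-1}-\gamma_kv_t$. All iterates in the first $s$ epochs, and hence $\tilde x_s$, are therefore at least $x^\phi-c\Gamma_s$. Part (i) follows from (4).

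For (ii), let $\bar D$ be the value of $D$ at $c=1$, so that $D\le\bar D$ for all $c\in(0,1]$. Given $s$, take $c=\min\{1,1/(2\Gamma_s)\}$. Then $\tilde x_s\ge1/2$, and (2) gives $c/2\le2^{-s}\bar D$. For all large $s$, this forces $\Gamma_s\ge2^s/(4\bar D)$. But if $q<16$, then

$$
\Gamma_s=O\Big(\sum_{k\le s}(q/8)^k\Big)=o(2^s),
$$

a contradiction. ∎

**Proof of Theorem 2.8.** We first record a standard fact. Let $f$ be convex and $G$-Lipschitz, and let $Z$ be standard normal. Differentiating the Gaussian density in $\nabla f_a(x)=\mathbb E\nabla f(x+aZ)$ gives

$$
\nabla^2f_a(x)=\frac1a\,\mathbb E\big[\nabla f(x+aZ)Z^\top\big],\qquad\|\nabla^2f_a(x)\|_{\rm op}\le\frac Ga. \tag{8}
$$

The norm bound uses $\mathbb E|\langle Z,u\rangle|\le1$ for unit vectors $u$.

We use the functions of (Garg et al., 2020), with a quadratic regularizer. For $\xi\in\{-1,1\}^d$, let

$$
F(x)=\max_k\xi_kx^{(k)},\qquad R(x)=\frac{\|x\|^2}{2\sqrt d},\qquad x^\phi=0,
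$$

where $x^{(k)}$ is the $k$-th coordinate. Let $\mu$ be standard normal. Since $F(x)\ge\langle\xi,x\rangle/d$, the minimizer is $x_*=-\xi/\sqrt d$, with $r=1$ and $P(x_*)=-1/(2\sqrt d)$.

The function $F$ is $1$-Lipschitz, and $\mathbb E\max_k\xi_kZ^{(k)}\le\sqrt{2\ln d}$. Using (8), we see that the assumptions hold with $L_0=\sqrt{2\ln d}$, $L_1=\ell_1=1$, $B=4$ and $\sigma=2$. Then $D=d^{-1/2}+25+3L_0+1/6$, which proves (i).

For (ii), draw $\xi$ uniformly. At a query $x$, the oracle inspects the signs $\xi_k$ in order of decreasing $|x^{(k)}|$, breaking ties by index. It stops at the first $k$ with $\xi_kx^{(k)}\ge0$. This index attains the maximum, and the oracle returns the value and gradient of that linear piece. If there is no such $k$, all signs have been inspected, and the oracle uses the first maximizing index.

Reveal every inspected sign to the algorithm. Given the history, the uninspected signs remain independent and uniform. Each newly inspected sign ends the scan with probability at least $1/2$, so a query reveals at most two new signs in expectation. By Markov's inequality, the probability that $T$ queries reveal all $d=4T$ signs is at most $1/2$.

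If some sign remains uninspected, let $k$ be the first such index. The output $\hat x$ then satisfies $\xi_k\hat x^{(k)}\ge0$ with conditional probability at least $1/2$, and in that case $P(\hat x)\ge0$. The expected error, averaged over $\xi$, is therefore at least

$$
\frac14\cdot\frac1{2\sqrt d}=\frac1{16\sqrt T}.
$$

Some fixed $\xi$ has at least this expected error. ∎

### C Proofs of the corollaries

**Proof of Corollary 2.9.** In the proof of Corollary 2.4, take $W=\Delta_{I_t}/(N\pi_{I_t})$. We still have $\mathbb EW=\frac1N\sum_i\Delta_i$, and now

$$
\mathbb EW^2=\Big(\frac1N\sum_i\ell_i\Big)\Big(\frac1N\sum_i\frac{\Delta_i^2}{\ell_i}\Big)\le8L_0L_1.
$$

The weights preserve the mean over $I_t$, so (7) holds with the new perturbations. These are independent of $x_{t-1}$, so the sum in (7) is nonpositive by Jensen's inequality. The proof of Theorem 2.6 now applies with $L_1$ in place of $\ell_{\max}$ and $0$ in place of $\kappa$. ∎

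**Proof of Corollary 2.10.** In (i), $a_sM_s=2^{s/2}a_0M$ and $a_k^2M_k=a_0^2M$. In (ii), $a_SM_S=2^{S/2}a_0M$ and $\sum_{k\le S}a_k^2M_k\le2a_0^2M$. Substituting in (5) gives both bounds.

Epoch $s$ uses at most $Nm+2mM_s$ subgradients. Taking $S=\lceil2\log_2(D_2/\epsilon)\rceil$ gives the stated complexity. ∎
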